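\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\wt}{\mathrm{wt}}

\title{An Exponential Gap Between Model-Free and Model-Based\\
Methods for the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods find an $\eps$-optimal linear quadratic regulator from $\mathrm{poly}(1/\eps)$ rollouts while storing little more than the policy. When only the initial state is random, a method that fits the dynamics and the cost needs a number of rollouts at most logarithmic in $1/\eps$. This work shows that no improvement of the gradient estimate, or of anything else, can close the gap without the memory of a model. For well conditioned systems with $d$ states, one bounded input and an unknown cost, every learner that carries at most $d^2\log d$ bits between rollouts needs $\eps^{-\Omega(1)}$ rollouts, for all $\eps$ between $\exp(-d^{1/3})$ and a fixed inverse power of $d$. In this range, the memory needed to learn from $\mathrm{poly}(d)$ rollouts is $\Theta(d^2\log(1/\eps))$ bits, which is the size of the model at the target precision. The lower bound holds even if the dynamics are known, all observations are exact, and the optimal policy is one of two known gains.
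\end{abstract}

\section{Introduction}

A common argument for model-free reinforcement learning is that a policy is a much smaller object than a model. Most of a model may have no bearing on the best action, so a learner ought to be able to skip it. The linear quadratic regulator (LQR) is a standard test of this argument. With $d$ states and one input, a policy has $d$ entries and a model has order $d^2$.

Fazel, Ge, Kakade and Mesbahi \cite{FGKM} proved that model-free policy gradient methods solve the LQR problem with polynomially many samples. Their bound is polynomial in $1/\eps$, where $\eps$ is the target suboptimality. Their simulator, however, has no noise apart from the initial state, so a model can be fitted to it at an exponential rate. They asked how far variance reduction, combined with model-based ideas, can lower the sample size.

This work gives a limit that applies to all algorithms. An exponential rate requires as much memory as the whole model, including the parts on which the optimal policy does not depend.

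\subsection{The learning problem}

The setting is that of \cite{FGKM}. The state evolves as $x_{t+1}=Ax_t+Bu_t$ from a random $x_0\in\bR^d$, and step $t$ costs $c_t=x_t^\top Qx_t+u_t^\top Ru_t$. The policy $u_t=-Kx_t$ has cost
\[
C(K)=\E\sum_{t=0}^\infty c_t ,
\]
and $K^*$ denotes the optimal gain. The learner does not know $A,B,Q,R$. It runs rollouts from fresh initial states and must return $K$ with $C(K)-C(K^*)\le\eps$.

A lower bound for all model-free methods needs a definition of the term. Following Strehl et al.\ \cite{Strehl} and Jin et al.\ \cite{Jin}, call a learner model-free if it uses asymptotically less memory than a model occupies. Here a model at the target precision occupies $\Theta(d^2\log(d/\eps))$ bits. The theorems are stated directly in terms of memory, so they do not depend on this convention.

\subsection{Contributions of this work}

The results concern a class of stable, well conditioned systems with a bounded input. For this summary, let $\exp(-d^{1/3})\le\eps\le d^{-C_0}$, with $C_0$ a large constant.

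\begin{itemize}
\item (Exponential separation) A model-based learner needs $O(d^2\log(1/\eps))$ rollouts. Every learner with at most $d^2\log d$ bits needs $\eps^{-\Omega(1)}$ rollouts. That budget holds many policies at full precision, together with a coarse model and a coarse critic. The polynomial dependence on $1/\eps$ in \cite{FGKM} is therefore unavoidable for all such methods.
\item (A sharp memory threshold) Learning from $\mathrm{poly}(d)$ rollouts requires $\Omega(d^2\log(1/\eps))$ bits, and this many suffice.
\item (Variance reduction) The same bounds hold for estimating a single policy gradient to accuracy $\sqrt\eps$.
\item (The source of the gap) If the cost matrices are known, then $O(d\log(1/\eps))$ bits and rollouts suffice. In this class it is the unknown cost that demands memory.
\end{itemize}

The lower bounds follow from a statement of independent interest (Theorem~\ref{thm:tamper}). An algorithm that reads $n$ exact random evaluations of an unknown bilinear form, and lacks the memory to store the form accurately, cannot detect changes of size $(nd)^{-O(1)}$ in what it reads.

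\subsection{Related work}

{\bf Model-free methods for the LQR.} Malik et al.\ \cite{Malik} sharpened the bound of \cite{FGKM} to $\tilde O(1/\eps^2)$ cost evaluations. Neshaei Moghaddam et al.\ \cite{NOG} reached $\tilde O(1/\eps)$ for the discounted problem. Another line of work uses two-point estimates, which run two policies from the same initial state \cite{Malik,MSJ,LiXie}. With these, Mohammadi et al.\ \cite{MSJ} obtain a logarithmic dependence on $1/\eps$. The present results show that this rate is impossible for a small-memory method that must use a fresh initial state each time.

{\bf Comparisons with model-based methods.} The closest result for the LQR is due to Tu and Recht \cite{TuRecht}. Under process noise, they show that particular model-free algorithms lose polynomial factors in the dimension and horizon. They also observe that a quadratic value function is as large as the model. A method that stores one at full precision is thus on the model-based side of the threshold proved here. Sun et al.\ \cite{Sun} prove an exponential separation for factored Markov decision processes. Their model-free learner sees the state only through a given function class, whereas the learner below sees the whole state. To our knowledge, no superpolynomial separation was known for the LQR.

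{\bf Learning with bounded memory.} Raz \cite{Raz} proved that learning parities takes quadratic memory or exponentially many samples, and this extends to polynomials over finite fields \cite{BOY,GRT}. Real labels behave differently, because their leading digits can be exploited with very little memory. For isotropic Gaussian regression with subquadratic memory, Sharan, Sidford and Valiant \cite{SSV} proved a lower bound of $\Omega(d\log\log(1/\eps))$ samples, recently raised to $\Omega(d\log(1/\eps))$ \cite{OpenAI}. There, one sample is as large as the unknown parameter. Here the learner can store many samples but not the parameter, and it is asked for only one bit.

Memory lower bounds are also known for convex optimization and feasibility problems with specially constructed oracles \cite{MSSV,Blanchard,YuBlanchard}. The use of nested time scales below follows the recursive arguments of \cite{Blanchard,YuBlanchard}. The halving procedure is modeled on the Goldreich--Levin search for large Fourier coefficients \cite{GL}. The second moment step is in the spirit of Kaufman's Fourier proof of the projection theorem \cite{Kaufman}.

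\section{Preliminaries and Background}

\subsection{Systems and learners}

Let $\cL_d$ be the class of single-input systems with $x_0$ uniform on $[-1,1]^d$ and
\[
\|A\|\le\tfrac12,\qquad \|B\|\le1,\qquad I\preceq Q\preceq4I,\qquad 1\le R\le4 .
\]
The zero gain is stabilizing, $C(0)\le2d$, and $\E x_0x_0^\top=I/3$.

An \emph{$(n,S,U)$-learner} performs $n$ rollouts from independent initial states. In each one it sees $x_t$, chooses $u_t\in[-U,U]$, and then sees $c_t$ and $x_{t+1}$, for as long as it wishes. Observations are exact real numbers. Computation and memory are unlimited within a rollout, but only $S$ bits are carried from one rollout to the next. The output is determined by the final $S$ bits. All rules are measurable, and they may depend on the index of the rollout and on a random seed, neither of which counts as memory.

The learner is \emph{$\eps$-accurate} if, on every system in $\cL_d$, its output satisfies $C(K)-C(K^*)\le\eps$ with probability at least $2/3$. Throughout, $n,S,U\ge1$ and $0<\eps\le1/2$.

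\subsection{Review: the memory used by policy gradient}

Sample based gradient descent \cite[Algorithm 1 and Theorem 9]{FGKM} keeps the current gain and a running sum of gradient estimates. On $\cL_d$ it is $\eps$-accurate after $\mathrm{poly}(d/\eps)$ rollouts, using inputs of size $\mathrm{poly}(d)$. Its analysis tolerates an inverse polynomial error in each update, so these $2d$ numbers may be rounded. It is thus a learner with $S=O(d\log(d/\eps))$.

\subsection{Readers}

Fix an even integer $p$. A \emph{feature} is a random matrix $\phi=ab^\top$, where $a,b$ are independent and uniform on $[-1,1]^p$. Given $M\in\bR^{p\times p}$, its \emph{label} is $y=\langle\phi,M\rangle=a^\top Mb$. A \emph{sample} is the triple $(a,b,y)$.

A \emph{reader} is a deterministic algorithm that receives $2n$ independent samples in $n$ consecutive pairs. It keeps one of at most $2^S$ states between pairs, and accepts or rejects according to its last state. Its transitions are arbitrary measurable maps, which may vary from pair to pair.

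A \emph{tampering of size $\eta$} adds a number in $[-\eta,\eta]$ to each label before it is read. This number may depend on the position, on the reader's state at the start of the pair, and on the four vectors $a,b$ of the pair.

The matrix $M$ will be random. Let $f(x)=(1-\cos x)/(\pi x^2)$ be the Fej\'er density, whose Fourier transform is $(1-|\lambda|)_+$. Under \emph{the prior}, the entries of $p^4M$ are independent with density $f$. The mass of $f$ outside $[-x,x]$ is at most $4/(\pi x)$, so
\begin{equation}\label{eq:prior}
\Pr(\|M\|>1)\le\Pr\Big(\max_{i,j}|M_{ij}|>1/p\Big)\le2/p .
\end{equation}

\section{The Hard Family}\label{sec:hard}

This section describes the systems behind the lower bound. Let $p$ be the largest even integer with $4p+3\le d$. Write the state as
\[
x=(s,\ \zeta,a,b,\ \zeta',a',b',\ \text{padding}),\qquad s,\zeta,\zeta'\in\bR,\quad a,b,a',b'\in\bR^p .
\]
In one step, $s$ is replaced by $u$, the block $(\zeta,a,b)$ is replaced by $\frac12(\zeta',a',b')$, and all other coordinates become zero. The costs are $R=1$ and
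\[
x^\top Qx=2\|x\|^2+a^\top Mb+\theta s\zeta .
\]
Call this the system $(M,\theta)$. It belongs to $\cL_d$ when $\|M\|\le1$ and $|\theta|\le1$.

\begin{lemma}\label{lem:gain}
(The optimal gain ignores $M$) For the system $(M,\theta)$, the optimal gain is $K^*x=\theta\zeta'/12$, and
\[
C(K)-C(K^*)\ge\|K-K^*\|^2 .
\]
The $\zeta'$ entry of $\nabla C(0)$ is $-\theta/6$.
\end{lemma}

\begin{proof}
Since $s_{t+1}=u_t$, $\zeta_1=\zeta_0'/2$ and $\zeta_t=0$ for $t\ge2$, the part of the total cost that depends on the inputs is
\[
3\sum_{t\ge0}u_t^2+\frac\theta2u_0\zeta_0'
=3\Big(u_0+\frac{\theta\zeta_0'}{12}\Big)^2+3\sum_{t\ge1}u_t^2-\frac{(\theta\zeta_0')^2}{48}.
\]
The stated gain makes the first two terms on the right vanish, because $\zeta'_t=0$ for $t\ge1$. For a general $K$, the first term has mean $\|K-K^*\|^2$. The gradient at zero comes from the term $\frac\theta2u_0\zeta_0'$ on the left.
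\end{proof}

\begin{lemma}\label{lem:reduction}
(A rollout is a pair of samples) Take an $(n,S,U)$-learner that outputs one bit. Fix its seed, and fix all coordinates of its initial states other than $a,b,a',b'$. There is a reader, not depending on $M$ or $\theta$, such that running the learner on the system $(M,\theta)$ is the same as running the reader under a tampering of size $2U|\theta|$.
\end{lemma}

\begin{proof}
Given a pair $(a,b,y)$, $(a',b',y')$, the reader assembles $x_0$ and simulates the learner using the known dynamics. At time $t$ it reports the cost $2\|x_t\|^2+u_t^2$, adding $y$ at time $0$ and $y'/4$ at time $1$. These are the true costs once $y$ is shifted by $\theta s_0\zeta_0$ and $y'$ by $2\theta u_0\zeta_0'$. The input $u_0$ is chosen before any cost is seen, so these shifts form a tampering. On observations that no system in $\cL_d$ produces, the learner's next state may be defined arbitrarily.
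\end{proof}

The learner must therefore detect a small shift in the numbers $a^\top Mb$. It can treat them as noise and average, which takes $\mathrm{poly}(1/|\theta|)$ rollouts. Or it can learn $M$ and subtract them, which takes order $d^2\log(1/|\theta|)$ bits. The task is to exclude every shortcut between these two.

Two facts make this delicate. The labels do not look random, since any one entry of $M$ can be estimated with a single counter. And their low order digits are not simply lost, since the learner can keep many whole samples at high precision for as long as it likes.

\section{Main Results}

{\bf Notation.} $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $|\cdot|_\infty$ is the largest absolute value of an entry. Logarithms are natural unless marked. Implied constants are absolute.

\subsection{Learning with a model}

The upper bounds use Algorithm~\ref{algo}, a rounded variant of the randomized Kaczmarz method \cite{SV}. They are elementary, and they serve as the benchmark for the lower bound.

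\begin{algorithm}[t]
\caption{Rounded Kaczmarz Estimation}\label{algo}
\begin{algorithmic}[1]
\STATE Input: dimension $m$, scale $\rho_1$, radius $r$, precision $\eta$. Set $w=0\in\bR^m$.
\FOR{each rollout}
\STATE Obtain a vector $\psi\in\bR^m$ and a number $y$.
\STATE Replace $w$ by $w+(y-\langle\psi,w\rangle)\psi/\rho_1$.
\STATE Project $w$ onto the ball of radius $r$, and round its entries to multiples of $\eta/\sqrt m$.
\ENDFOR
\STATE Return $w$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
(Exponential Convergence)
\begin{itemize}
\item Unknown costs: there is an $\eps$-accurate $(n,S,1)$-learner with $n,S=O(d^2\log(d/\eps))$. Each of its rollouts has one step.
\item Known costs: if the rules of the learner may depend on $Q$ and $R$, there is an $\eps$-accurate $(n,S,1)$-learner with $n,S=O(d\log(d/\eps))$. Each of its rollouts has $O(\log(d/\eps))$ steps.
\end{itemize}
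\end{theorem}

The proof is in Appendix~\ref{app:upper}.

\subsection{Learning without a model}

\begin{theorem}\label{thm:lower}
(Memory--Sample Lower Bound) There are absolute constants $C_1,d_0$ such that the following holds for $d\ge d_0$. Every $\eps$-accurate $(n,S,U)$-learner with $n\le\exp(d^{1/3}/2)$ satisfies
\begin{equation}\label{eq:main}
\log\frac1\eps\ \le\ C_1\Big(1+\frac{S}{d^2\log d}\Big)\log(nd)+2\log U .
\end{equation}
The same holds for every learner that estimates $\nabla C(0)$ to within $\sqrt\eps$, with probability at least $2/3$, on all of $\cL_d$.
\end{theorem}

Rearranging \eqref{eq:main} gives the following, with $c=1/(4C_1)$.

\begin{corollary}\label{cor:gap}
(The Gap) Fix $k\ge1$ and $0<\alpha\le1/3$, and let $d$ be sufficiently large. Consider an $\eps$-accurate learner with $U\le d^k$, where $\eps\le d^{-4(C_1+1)k}$.
\begin{itemize}
\item If $S\le d^2\log d$, then $n\ge\min\{\eps^{-c},\exp(d^{1/3}/2)\}$.
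\item If $n\le d^k$, then $S\ge(c/k)\,d^2\log(1/\eps)$.
\item If $\eps=\exp(-d^{1/3})$ and $S\le d^{2-\alpha}\log(1/\eps)$, then $n\ge\exp(\Omega(d^\alpha))$.
\end{itemize}
\end{corollary}

In the last case, Theorem~\ref{thm:upper} stores $O(d^2)$ numbers and uses $O(d^{7/3})$ rollouts. Storing $d^{2-\alpha}$ numbers of the same precision makes the number of rollouts exponential.

Theorem~\ref{thm:lower} is a consequence of the next result.

\begin{theorem}\label{thm:tamper}
(Small Tampering Is Invisible) There is an absolute constant $C_2$ such that the following holds for all sufficiently large even $p$ and all $n\le\exp(p^{1/3})$. Let $M$ be drawn from the prior. A tampering of size $\eta$ changes the acceptance probability of a reader by at most
\[
\eta\,(np)^{C_2\left(1+S/(p^2\log p)\right)}+24ne^{-p}.
\]
\end{theorem}

\begin{proof} (of Theorem~\ref{thm:lower})
Assume $13\sqrt\eps\le1$, as otherwise \eqref{eq:main} is trivial. Take the family of Section~\ref{sec:hard} with $\theta=\pm13\sqrt\eps$ and with $M$ drawn from the prior. For large $d$ we have $p\ge d/8$, so $n\le\exp(p^{1/3})$.

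By Lemma~\ref{lem:gain}, the sign of $\theta$ can be read from the $\zeta'$ entry of any $\eps$-optimal gain. It can also be read from any estimate of $\nabla C(0)$ with error at most $\sqrt\eps$. Let the learner accept when its output indicates $\theta>0$. By \eqref{eq:prior}, its acceptance probabilities under the two signs differ by at least $1/3-4/p$.

By Lemma~\ref{lem:reduction}, the two runs are tamperings of size $26U\sqrt\eps$ of the same reader, once the seed and the other coordinates are fixed. Apply Theorem~\ref{thm:tamper} to both, and average over what was fixed. This gives
\[
\frac13-\frac4p\le52U\sqrt\eps\,(np)^{C_2\left(1+S/(p^2\log p)\right)}+48ne^{-p}.
\]
For large $p$, the first term on the right must be at least $1/4$. Taking logarithms proves \eqref{eq:main}.
\end{proof}

\paragraph{Proof Sketch}
Give label $t$ a Fourier variable $\lambda_t$. Reading that label to high precision corresponds to large $|\lambda_t|$. A set $G$ of positions then probes $M$ at the frequency $\sum_{t\in G}\lambda_t\phi_t$. Theorem~\ref{thm:tamper} is proved in three steps.
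\begin{enumerate}
\item Suppose that in some block of time a short list of labels accounts for nearly all of the frequency, and that $p$ of them are read precisely. This behavior is negligible. It depends on $p$ random features, which are too many to remember.
\item By induction on the length of a block, it is negligible for $p$ disjoint subsets of the block all to carry high frequency. Joining $p^{1/3}$ blocks gives this with $p^{4/3}$ subsets in place of $p$. Repeated halving then isolates a short list of labels, and the first step restores the number $p$. The threshold for a high frequency grows by a factor $\mathrm{poly}(p)\,e^{O(S/p^2)}$ at each level.
\item Over the whole run, the high frequency is thus due to fewer than $p$ labels. They almost never cancel the frequency of one more label. Averaging over $M$ therefore erases the low order digits of any single label, and a hybrid argument finishes the proof.
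\end{enumerate}
Appendix~\ref{app:lower} gives the full proof.

\section{Conclusions and Discussion}

For the LQR with a random initial state, an exponential rate of learning is available with the memory of a model and is impossible with much less. This remains so when nearly all of the model is irrelevant to the optimal policy. The irrelevant part still appears in the observed costs, and removing it accurately requires memory of its own size.

{\bf Unknown costs, bounded inputs and fresh initial states.} None of these assumptions can be dropped from the argument. Known costs are covered by Theorem~\ref{thm:upper}. In the hard family, an input of order $d/\sqrt\eps$ makes the term in $\theta$ dominate the term in $M$, which explains the $2\log U$ in \eqref{eq:main}. Two rollouts from the same initial state reveal $\theta$ by subtraction.

{\bf Open Problems.}
\begin{itemize}
\item The exponent: The constant $c$ obtained here is small, and the bounds have content only at high precision. Averaging solves the hard family in $\mathrm{poly}(d)/\eps$ rollouts. Whether the exponent $1$ is optimal is not settled by this work.
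\item The range: The proof stops at $\exp(d^{1/3}/2)$ rollouts. It is natural to expect the tradeoff to continue up to $\exp(\Omega(d))$.
\item Known costs: The second part of Theorem~\ref{thm:upper} uses good conditioning and a fixed stability margin. This work does not treat the price of small memory when these fail.
\end{itemize}

\appendix

\section{Analysis: the upper bounds}\label{app:upper}

\begin{lemma}\label{lem:kaczmarz}
(Rounded Kaczmarz) In Algorithm~\ref{algo}, suppose that each $\psi$ is independent of the past, with $\|\psi\|^2\le\rho_1$ and $\E\psi\psi^\top\succeq\rho_0I$, where $\rho_1\ge1$. Suppose also that $|y-\langle\psi,w^*\rangle|\le\eta$ for a fixed $w^*$ with $\|w^*\|\le r$. After $n$ rollouts,
\[
\big(\E\|w-w^*\|^2\big)^{1/2}\le re^{-n\rho_0/(2\rho_1)}+4\eta\rho_1/\rho_0 .
\]
The vector $w$ takes $O(m\log(2+mr/\eta))$ bits.
\end{lemma}

\begin{proof}
For every vector $e$,
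\[
\E\|(I-\psi\psi^\top/\rho_1)e\|^2\le\|e\|^2-\E\langle\psi,e\rangle^2/\rho_1\le(1-\rho_0/\rho_1)\|e\|^2 .
\]
The error in $y$ and the rounding each move $w$ by at most $\eta$, and projection does not increase the distance to $w^*$. So each step multiplies the root mean square error by at most $1-\rho_0/(2\rho_1)$ and adds at most $2\eta$. Summing the recursion gives the bound. The bit count follows from the radius and the grid spacing.
\end{proof}

Define the free response $\cO x=(A^tx)_{t\ge0}$ and the forced response $(\cT u)_t=\sum_{j<t}A^{t-1-j}Bu_j$. On $\cL_d$, both are operators into square summable sequences, with norm at most $2$.

\begin{lemma}\label{lem:plan}
(Planning) On $\cL_d$, the number $K^*x$ is the first entry of
\begin{equation}\label{eq:plan}
(R+\cT^*Q\cT)^{-1}\cT^*Q\,\cO x .
\end{equation}
There is an absolute $\eta_0>0$ with the following properties. Errors of norm $\eta\le\eta_0$ in $Q$, $R$, $\cT$ and the sequence $\cO x$ change \eqref{eq:plan} by $O(\eta(1+\|x\|))$. If $\|K-K^*\|\le\eta_0$, then $C(K)-C(K^*)=O(d\|K-K^*\|^2)$.
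\end{lemma}

\begin{proof}
From the state $x$, the input sequence $u$ costs $\langle\cO x+\cT u,Q(\cO x+\cT u)\rangle+R\|u\|^2$. The minimizer is the negative of \eqref{eq:plan}, and its first entry is $-K^*x$. The error bound holds because $R+\cT^*Q\cT\succeq I$ and all the operators have norm $O(1)$.

The optimal value matrix $P$ satisfies $I\preceq P\preceq6I$, by comparison with the zero input. Hence
\[
(A-BK^*)^\top P(A-BK^*)\preceq P-I\preceq\tfrac56P .
\]
For small $\eta_0$, the matrix $A-BK$ therefore contracts the norm $(x^\top Px)^{1/2}$ by a fixed factor below one. So $\Sigma_K=\E\sum_tx_tx_t^\top$ has trace $O(d)$. The last claim follows from the identity
\[
C(K)-C(K^*)=(R+B^\top PB)\,(K-K^*)\Sigma_K(K-K^*)^\top ,
\]
which is \cite[Lemma 6]{FGKM} applied at the optimal gain.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:upper}, unknown costs)
Draw $u_0$ uniformly from $[-1,1]$ and put $v=(x_0,u_0)$. Each coordinate of $x_1=[A\ B]v$ gives an exact regression problem with $\psi=v$, $\rho_1=d+1$ and $\rho_0=1/3$. The cost $c_0=\langle vv^\top,\mathrm{diag}(Q,R)\rangle$ gives one more, in the space of symmetric matrices, with $\psi=vv^\top$ and $\rho_1=(d+1)^2$. For it one can take $\rho_0=4/45$, since for symmetric $X$,
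\[
\E(v^\top Xv)^2\ge\mathrm{Var}(v^\top Xv)=\frac4{45}\sum_iX_{ii}^2+\frac29\sum_{i\ne j}X_{ij}^2 .
\]
Run Algorithm~\ref{algo} on these problems in parallel, with $r=O(\sqrt d)$ and with $\eta$ a large enough fixed power of $\eps/d$. By Lemma~\ref{lem:kaczmarz} and Markov's inequality, $O(d^2\log(d/\eps))$ rollouts and bits give $A,B,Q,R$ to within a small constant times $\sqrt{\eps/d}$, with probability at least $2/3$.

Errors $\eta'\le1/4$ in $A,B$ change $\cO$ and $\cT$ by $O(\eta')$, because they change $A^t$ by at most $t(3/4)^{t-1}\eta'$. Evaluating \eqref{eq:plan} at the estimates thus gives an $\eps$-optimal gain, by Lemma~\ref{lem:plan}.
\end{proof}

\begin{proof} (of Theorem~\ref{thm:upper}, known costs)
In each rollout apply $T$ zero inputs, then the input $1$, then $T$ more zero inputs. The first part gives $\cO x_0$ up to an error $O(2^{-T}\sqrt d)$. The second part gives $x_{T+1+j}=A^jB+A^{T+1+j}x_0$ for $0\le j\le T$. This determines the sequence $(A^jB)_{j\ge0}$ up to errors whose norms sum to $O(2^{-T}\sqrt d)$, so it determines $\cT$ to the same accuracy.

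Since $Q$ and $R$ are known, Lemma~\ref{lem:plan} yields a number $y$ with $|y-K^*x_0|=O(2^{-T}d)$. Run Algorithm~\ref{algo} with $\psi=x_0$, $\rho_1=d$ and $\rho_0=1/3$. By \eqref{eq:plan}, the radius $r=16$ is valid. Choose $\eta$ as in the previous proof and $T=O(\log(d/\eps))$ large enough. Lemmas~\ref{lem:kaczmarz} and~\ref{lem:plan} give the result.
\end{proof}

\section{Analysis: the lower bound}\label{app:lower}

This section proves Theorem~\ref{thm:tamper}. The even integer $p$ is assumed to exceed a suitable absolute constant.

\subsection{Helper lemmas}

The first lemma is a crude form of a standard estimate; see \cite{RV} for the sharp one.

\begin{lemma}\label{lem:ball}
(Small balls) Let $X\in\bR^m$ have independent coordinates with densities at most $1/2$. For an orthogonal projection $\Pi$ of rank at least $k$, we have $\Pr(\|\Pi X\|\le\eta)\le(\eta\sqrt m)^k$.
\end{lemma}

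\begin{proof}
Let the rows of $V$ be $k$ orthonormal vectors in the range of $\Pi$. By the Cauchy--Binet formula, some $k\times k$ minor of $V$ has absolute value at least $m^{-k/2}$. Given the other $m-k$ coordinates, $VX$ has density at most $2^{-k}m^{k/2}$. A ball of radius $\eta$ in $\bR^k$ has volume at most $(2\eta)^k$.
\end{proof}

The next lemma says that random features are robustly independent. Related bounds appear in smoothed analysis \cite{BCMV}. The argument here needs an exponent of order $p^2$ in part (c). Distances are in the Frobenius norm.

\begin{lemma}\label{lem:geometry}
(Random features rarely cancel) Let $\phi_1,\phi_2,\dots$ be independent features. Let $\cW\subset\bR^{p\times p}$ be a fixed subspace of dimension at most $p^2/4$.
\begin{enumerate}
\item[(a)] If $\delta\le p^{-8}$ and $\lambda_1,\dots,\lambda_p$ are fixed with $|\lambda_t|\ge1$, then
\[
\Pr\Big(\dist\Big(\sum_{t\le p}\lambda_t\phi_t,\cW\Big)\le\delta\Big)\le\delta^{p^2/16}.
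\]
\item[(b)] If $\delta\le p^{-9}$, then $\Pr(\dist(\phi_1,\cW)\le\delta)\le\delta^{p/20}$.
\item[(c)] Let $\delta\le p^{-9}$ and $m\le p^2/4$. With probability at least $1-\delta^{p^2/2000}$, every $\lambda\in\bR^m$ having at least $p$ entries with $|\lambda_t|\ge1$ satisfies $\|\sum_{t\le m}\lambda_t\phi_t\|_F>\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write the sum as $XY^\top$, where $X$ has columns $a_t$ and $Y$ has columns $\lambda_tb_t$. Put $\eta=\sqrt\delta$.

Suppose $X$ has at least $p/2$ singular values that are at most $\eta$. Then $\|Xv\|\le\eta\|v\|$ on a subspace of dimension $p/2$. Choose the set $T$ of $p/2$ coordinates on which a basis matrix of this subspace has its largest minor in absolute value. By Cramer's rule, for each $t\in T$ the subspace contains a vector $v$ with $v_t=1$, with $v=0$ on $T\setminus\{t\}$, and with $|v|_\infty\le1$. So each $a_t$ with $t\in T$ lies within $\eta\sqrt p$ of the span of the columns outside $T$.

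For fixed $T$, and given the columns outside $T$, these $p/2$ events are independent. By Lemma~\ref{lem:ball} each has probability at most $(\eta p)^{p/2}$. This case therefore has probability at most $2^p(\eta p)^{p^2/4}$.

Otherwise, fix $X$. The linear map $Y\mapsto XY^\top$ has at least $p^2/2$ singular values above $\eta$. Projecting its output onto $\cW^\perp$ changes it by a map of rank at most $p^2/4$, so at least $p^2/4$ singular values remain above $\eta$. The event in (a) forces the projection of $Y$ onto the corresponding right singular vectors to have norm at most $\delta/\eta=\eta$. By Lemma~\ref{lem:ball}, this has probability at most $(\eta p)^{p^2/4}$.

Since $\eta p\le\delta^{3/8}$, the total is at most $(2^p+1)\delta^{3p^2/32}\le\delta^{p^2/16}$.

(b) If each of $\phi_1,\dots,\phi_p$ is within $\delta$ of $\cW$, their sum is within $p\delta$ of $\cW$. By (a), the $p$th power of the probability in (b) is at most $(p\delta)^{p^2/16}\le\delta^{p^2/18}$.

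(c) Put $\rho=\delta^{-p/64}$, and suppose some $\lambda$ violates the claim. If an entry has $|\lambda_t|>\rho$, then $\phi_t$ is within $1/\rho$ of the span of the other features. By (b), this has probability at most $m\delta^{p^2/1280}$.

Otherwise choose a set $T$ of $p$ indices with $1\le|\lambda_t|\le\rho$. Round these entries away from zero to multiples $\lambda'_t$ of $\delta/p^2$. Since $\|\phi_t\|_F\le p$, the matrix $\sum_{t\in T}\lambda'_t\phi_t$ is within $2\delta$ of the span of the features outside $T$. The number of choices for $T$ and $\lambda'$ is at most
\[
(3m\rho p^2/\delta)^p\le\delta^{-2p-p^2/64}.
\]
By (a), each choice has probability at most $(2\delta)^{p^2/16}\le\delta^{p^2/18}$. For large $p$, the two cases together have probability at most $\delta^{p^2/2000}$.
\end{proof}

\subsection{Filters}

Let $\beta=\lfloor p^{1/3}\rfloor$, let $h\ge1$ be the least integer with $\beta^h\ge n$, and put $N=2\beta^h$. From now on readers receive $N$ samples. A reader for $n$ pairs becomes one of these by ignoring the rest.

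Write $Z=(a_t,b_t)_{t\le N}$, and let $y(Z,M)\in\bR^N$ be the vector of labels. A reader computes a function $g(Z,y)\in\{0,1\}$. For $\lambda\in\bR^N$ and $G\subset[N]$, put
\[
\xi_G=\sum_{t\in G}\lambda_t\phi_t .
\]
Let $L_0=p^4$. The characteristic function $\omega(\xi)=\E e^{i\langle\xi,M\rangle}$ of the prior vanishes when $|\xi|_\infty>L_0$.

A \emph{shift} is a list $\pi=(\sigma_t,V_t)_{t\le N}$ with $\sigma_t\in\bR$ and $V_t\in\bR^{p\times p}$. It adds $\pi(Z)_t=\sigma_t+\langle\phi_t,V_t\rangle$ to label $t$. A \emph{filter} is a finite signed measure $m$ on the vector space of shifts, and $\|m\|$ is its total variation norm. Filters are multiplied by convolution. This product is commutative, its unit $1$ is the point mass at zero, and $\|mm'\|\le\|m\|\|m'\|$. A filter \emph{acts in} $I\subset[N]$ if it is supported on shifts that vanish outside $I$.

Define the \emph{symbol} of a filter, its action on a reader, and its \emph{effect} by
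\begin{align*}
\widehat m(Z,\lambda)&=\int e^{i\langle\lambda,\pi(Z)\rangle}\,m(d\pi),\\
[mg](M)&=\E_Z\int g\big(Z,y(Z,M)+\pi(Z)\big)\,m(d\pi),\\
\nu(m)&=\sup_{g}\ \E_M\big|[mg](M)\big| .
\end{align*}
The supremum is over all readers with at most $2^S$ states. The symbol of a product is the product of the symbols.

\begin{lemma}\label{lem:ideal}
(Small effects stay small) For all filters, $\nu(m+m')\le\nu(m)+\nu(m')$ and $\nu(mm')\le\nu(m)\|m'\|$.
\end{lemma}

\begin{proof}
The first claim is the triangle inequality. For a fixed shift $\pi$, the function $g^\pi(Z,y)=g(Z,y+\pi(Z))$ is computed by a reader with the same states, because $\pi(Z)_t$ depends only on sample $t$. The second claim follows from $[mm'g]=\int[mg^\pi]\,m'(d\pi)$.
\end{proof}

The filters used below are built from a de la Vall\'ee Poussin kernel. Put $W=p^2+1$ and
\[
\kappa(x)=\frac{W^2f(Wx)-f(x)}{W-1},\qquad
\chi(\lambda)=\int e^{i\lambda x}\kappa(x)\,dx=\frac{(W-|\lambda|)_+-(1-|\lambda|)_+}{W-1}.
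\]
Then $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $[-W,W]$. Also $\int|\kappa|\le1+2/p^2$ and $\int|\kappa'|=O(p^2)$.

For $G\subset[N]$ and $L>0$, define the low-pass filter $F_G^L$ as follows. Give $V\in\bR^{p\times p}$ the signed density $\prod_{j,k}\kappa(V_{jk})$. Map $V$ to the shift that has $V_t=V/L$ for all $t\in G$ and all other components zero. The image measure is $F_G^L$, and its symbol is $\prod_{j,k}\chi((\xi_G)_{jk}/L)$. The high-pass filter is $H_G^L=1-F_G^L$. These satisfy $\|F_G^L\|\le e^2<8$, $\|H_G^L\|\le9$, $H_\emptyset^L=0$, and
\begin{equation}\label{eq:support}
\widehat{F_G^L}\ne0\ \Longrightarrow\ |\xi_G|_\infty\le WL,
\qquad
\widehat{H_G^L}\ne0\ \Longrightarrow\ |\xi_G|_\infty>L .
\end{equation}

\subsection{Many precise labels}

The next lemma is where the number of states enters.

\begin{lemma}\label{lem:precise}
(Many precise labels have a negligible effect) Let $I$ be a union of consecutive pairs, and let $m$ be a filter acting in $I$. Let $J\subset I$ with $|J|\le p^2/8$, let $L\ge L_0$, and let $\delta\le p^{-9}$. Suppose that whenever $\widehat m(Z,\lambda)\ne0$,
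\[
|\xi_{I\setminus J}|_\infty\le L,\qquad\text{and}\qquad
|\lambda_t|\ge3pL/\delta\ \text{ for at least $p$ indices }t\in J .
\]
Then $\nu(m)\le4^S\,\|m\|\,\delta^{p^2/4000}$.
\end{lemma}

\begin{proof}
Decompose a reader according to its states $v,w$ at the two ends of $I$:
\[
g=\sum_{v,w}g_v^-\,g_{vw}\,g_w^+ .
\]
The three factors are indicator functions of the samples before $I$, in $I$, and after $I$. Given $M$, these three groups of samples are independent. Since $m$ acts in $I$,
\[
|[mg](M)|\le\sum_{v,w}|[mg_{vw}](M)| .
\]
There are at most $4^S$ terms. It therefore suffices to show that $\E_M[mg_{vw}](M)^2\le\|m\|^2\delta^{p^2/2000}$.

Restrict all vectors to the positions in $I$, and let $Z'$ be an independent copy of $Z$. For fixed $Z,Z'$, let $\varrho_{Z,Z'}$ be the image of the product measure $\text{prior}\otimes m\otimes m$ under
\[
(M,\pi,\pi')\mapsto\big(y(Z,M)+\pi(Z),\ y(Z',M)+\pi'(Z')\big).
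\]
This signed measure has total variation at most $\|m\|^2$, and
\begin{equation}\label{eq:second}
\E_M[mg_{vw}](M)^2=\E_{Z,Z'}\int g_{vw}(Z,y)\,g_{vw}(Z',y')\,\varrho_{Z,Z'}(dy,dy').
\end{equation}
Write $\xi'_G=\sum_{t\in G}\lambda'_t\phi'_t$. The Fourier transform of $\varrho_{Z,Z'}$ at $(\lambda,\lambda')$ is
\[
\omega(\xi_I+\xi'_I)\ \widehat m(Z,\lambda)\ \widehat m(Z',\lambda').
\]
If $\varrho_{Z,Z'}\ne0$, this product is nonzero at some $(\lambda,\lambda')$. At that point $|\xi_J+\xi'_J|_\infty\le L_0+2L$, and hence $\|\xi_J+\xi'_J\|_F\le3pL$.

Multiply by $\delta/(3pL)$. The result is a combination of $2|J|\le p^2/4$ independent features that has norm at most $\delta$ and has at least $p$ coefficients of size at least one. By Lemma~\ref{lem:geometry}(c), the probability that $\varrho_{Z,Z'}\ne0$ is at most $\delta^{p^2/2000}$. Substituting into \eqref{eq:second} completes the proof.
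\end{proof}

\subsection{Halving}

Put $\ell=\lceil\log_2N\rceil+1$. A \emph{term} is a formal product of low-pass and high-pass filters. A term $m$ with $j$ low-pass and $k$ high-pass factors has weight $\wt(m)=8^j9^k$. The weight bounds the norm of the product of any subset of its factors.

\begin{lemma}\label{lem:halving}
(Halving) Let $\cP$ be a partition of $T\subset[N]$ into at most $2q$ classes, and let $L>0$. The filter $1$ is a finite sum of terms, with total weight at most $17^{2q\ell}$. Every factor is $F_G^L$ or $H_G^L$ for a set $G$ contained in one class of $\cP$. Each term $m$ is of one of two kinds.
\begin{itemize}
\item Crowded: $m$ has $q$ high-pass factors whose sets are pairwise disjoint.
\item Sparse: there is a set $J\subset T$ with $|J|<q$ such that, whenever $\widehat m(Z,\lambda)\ne0$,
\[
|\xi_{E\setminus J}|_\infty\le2q\ell WL\qquad\text{for every union $E$ of classes of }\cP .
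\]
\end{itemize}
\end{lemma}

\begin{proof}
Start with the empty product, and call the classes of $\cP$ its active sets. In each round, multiply every unfinished term by
\[
\prod_{G\text{ active}}(F_G^L+H_G^L)=1
\]
and expand. If at least $q$ active sets receive a high-pass factor, the resulting term is crowded, and it is finished. Otherwise, split each set that received a high-pass factor into two nearly equal halves, leaving singletons whole. These pieces are the active sets of that term in the next round. Stop after round $\ell$.

The active sets of a term are always disjoint, and there are at most $2q$ of them. So each round multiplies the total weight by at most $17^{2q}$.

Active sets in round $j$ have at most $2^{\ell-j}$ elements, so in round $\ell$ they are singletons. For a term that never became crowded, let $J$ be the union of the singletons that received a high-pass factor in round $\ell$. Then $|J|<q$. The sets that received a low-pass factor in some round partition $T\setminus J$. There are at most $2q\ell$ of them, and each lies in one class. The bound follows from \eqref{eq:support} and the triangle inequality.
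\end{proof}

The set $J$ is determined by the term alone. It does not depend on $Z$ or $\lambda$, which is what allows Lemma~\ref{lem:precise} to be applied to it.

\subsection{Induction on time scales}

Set
\[
\delta=p^{-9}\exp\!\big(-4000(13+2S/p^2)\big),\qquad
L_j=L_0\,(p^7/\delta)^j,\qquad
\Gamma=9^p\,17^{2\beta p\ell}.
\]
Since $n\le\exp(p^{1/3})$ and $N\le2\beta n$, for large $p$ we have $\ell\le2p^{1/3}$ and $h+1\le p^{1/3}$. Consequently $\log\Gamma\le12p^{5/3}$, and
\begin{equation}\label{eq:params}
\Gamma^{h+1}\le e^{12p^2},\qquad4^S\delta^{p^2/4000}\le e^{-13p^2}.
\end{equation}

For $0\le j\le h$, divide $[N]$ into consecutive \emph{blocks of level $j$}, each of length $2\beta^j$. A block of level $j+1$ consists of $\beta$ blocks of level $j$, called its children. A \emph{test of level $j$} is a filter
\[
H_{G_1}^{L_j}H_{G_2}^{L_j}\cdots H_{G_p}^{L_j},
\]
where $G_1,\dots,G_p$ are disjoint subsets of one block of level $j$.

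\begin{lemma}\label{lem:induction}
(Tests have a negligible effect) Every test $\tau$ of level $j$ satisfies $\nu(\tau)\le\Gamma^je^{-13p^2}$.
\end{lemma}

\begin{proof}
A block of level $0$ has two positions. So some $G_k$ is empty, and $\tau=0$.

Assume the claim for level $j$. Let $\tau$ be a test of level $j+1$, with sets $G_1,\dots,G_p$ in the block $I$. Partition $I$ into these $p$ sets and the remainder, and intersect each part with each child of $I$. The resulting partition has at most $\beta(p+1)\le2q$ classes, where $q=\beta p$.

Apply Lemma~\ref{lem:halving} to this partition with threshold $L_j$. This gives $\tau=\sum_m\tau m$. Since the weights sum to at most $17^{2\beta p\ell}$, it suffices to prove for each term that
\begin{equation}\label{eq:term}
\nu(\tau m)\le9^p\,\wt(m)\,\Gamma^je^{-13p^2}.
\end{equation}

Suppose $m$ is crowded. Each of its $\beta p$ disjoint high-pass sets lies in one child, so some child contains $p$ of them. Thus $m$ has a test of level $j$ as a factor. The remaining factors of $\tau m$ have norm at most $9^p\,\wt(m)$. Lemma~\ref{lem:ideal} and the inductive hypothesis give \eqref{eq:term}.

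Suppose $m$ is sparse, with set $J$, and put $L=2q\ell WL_j$. The filter $\tau m$ acts in $I$, and $|J|<q\le p^2/8$. Wherever its symbol is nonzero, $|\xi_{I\setminus J}|_\infty\le L$. At the same points, for every $k$,
\[
|\xi_{G_k}|_\infty>L_{j+1},\qquad|\xi_{G_k\setminus J}|_\infty\le L .
\]
The entries of a feature are at most one in absolute value. Hence each $G_k\cap J$ contains an index $t$ with
\[
|\lambda_t|\ge\frac{L_{j+1}-L}{q}\ge\frac{3pL}{\delta}.
\]
The last inequality holds because
\[
L+\frac{3pqL}{\delta}\le\frac{8pq^2\ell W}{\delta}L_j\le\frac{32p^6}{\delta}L_j\le L_{j+1}.
\]
These $p$ indices are distinct, since the sets $G_k$ are disjoint. Lemma~\ref{lem:precise} and \eqref{eq:params} give $\nu(\tau m)\le9^p\,\wt(m)\,e^{-13p^2}$, which implies \eqref{eq:term}.
\end{proof}

\subsection{Smoothing one label and the hybrid argument}

Put
\[
\gamma=p^{-9}\,17^{-80\ell},\qquad\Lambda=p^5L_h/\gamma .
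\]
We have $h=O(\log(np)/\log p)$, $\ell=O(\log(np))$ and $\log(p^7/\delta)=O(\log p+S/p^2)$. Therefore
\begin{equation}\label{eq:Lambda}
\log\Lambda=O\Big(\Big(1+\frac{S}{p^2\log p}\Big)\log(np)\Big).
\end{equation}
Let $D_t$ be the filter that shifts only label $t$, by a scalar with signed density $\kappa_\Lambda(x)=\Lambda\kappa(\Lambda x)$. Its symbol is $\chi(\lambda_t/\Lambda)$, and $\|1-D_t\|\le3$.

\begin{lemma}\label{lem:one}
(One label can be smoothed) For every reader $g$ and every position $t$,
\[
\big|\E_M[(1-D_t)g](M)\big|\le6e^{-p}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:halving} to $T=[N]\setminus\{t\}$, taken as a single class, with $q=p$ and threshold $L_h$. This gives $1-D_t=\sum_m(1-D_t)m$, and the weights sum to at most $17^{2p\ell}\le\Gamma$.

A crowded term has a test of level $h$ as a factor. By Lemmas~\ref{lem:ideal} and~\ref{lem:induction} and by \eqref{eq:params}, the crowded terms together contribute at most $3\Gamma^{h+1}e^{-13p^2}\le3e^{-p^2}$.

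Now take a sparse term $m$ with set $J$, and put $m'=(1-D_t)m$. For fixed $Z$, let $\varrho_Z$ be the image of $\text{prior}\otimes m'$ under $(M,\pi)\mapsto y(Z,M)+\pi(Z)$. Its total variation is at most $3\,\wt(m)$, and
\[
\E_M[m'g](M)=\E_Z\int g(Z,y)\,\varrho_Z(dy).
\]
The Fourier transform of $\varrho_Z$ is $\omega(\xi_{[N]})\,\widehat{m'}(Z,\lambda)$. So if $\varrho_Z\ne0$, there is a $\lambda$ with
\[
|\lambda_t|>\Lambda,\qquad|\xi_{[N]}|_\infty\le L_0,\qquad|\xi_{T\setminus J}|_\infty\le2p\ell WL_h .
\]
For this $\lambda$,
\[
\|\lambda_t\phi_t+\xi_J\|_F\le p\,(L_0+2p\ell WL_h)\le p^5L_h .
\]
Thus $\phi_t$ is within $\gamma$ of the span of the features in $J$. That span is independent of $\phi_t$ and has dimension less than $p$. By Lemma~\ref{lem:geometry}(b), this has probability at most $\gamma^{p/20}\le17^{-4p\ell}$. The sparse terms together contribute at most $3\cdot17^{-2p\ell}\le3e^{-p}$.
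\end{proof}

\begin{proof} (of Theorem~\ref{thm:tamper})
For $0\le t\le2n$, let $g_t$ be the given reader with the tampering applied to the first $t$ labels only. The tampering can be computed from the current state and the current pair. So each $g_t$ is itself a reader with the same states. Let $\alpha_t=\E_{M,Z}\,g_t(Z,y(Z,M))$ be its acceptance probability. The goal is to bound $|\alpha_{2n}-\alpha_0|$.

Let $\mathbf 1_t$ be the $t$th coordinate vector. Then
\[
g_t(Z,y)=g_{t-1}(Z,y+e\mathbf 1_t),
\]
where $|e|\le\eta$, and $e$ depends only on $Z$ and on the labels of earlier pairs. In particular $e$ does not depend on $y_t$. Hence, for all $Z$ and $y$,
\begin{align*}
\Big|\int(g_t-g_{t-1})(Z,y+x\mathbf 1_t)\,\kappa_\Lambda(x)\,dx\Big|
&=\Big|\int g_{t-1}(Z,y+x\mathbf 1_t)\big(\kappa_\Lambda(x-e)-\kappa_\Lambda(x)\big)\,dx\Big|\\
&\le\eta\Lambda\int|\kappa'| .
\end{align*}
This shows that $|\E_M[D_tg_t]-\E_M[D_tg_{t-1}]|=O(\eta\Lambda p^2)$. Applying Lemma~\ref{lem:one} to $g_t$ and to $g_{t-1}$ gives
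\[
|\alpha_t-\alpha_{t-1}|\le12e^{-p}+O(\eta\Lambda p^2).
\]
Summing over the $2n$ positions and using \eqref{eq:Lambda} completes the proof.
\end{proof}

\end{document}
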